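\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\Lit}{\mathsf{Lit}}
\newcommand{\anf}{\mathsf{anf}}
\newcommand{\pri}{\mathsf{pri}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\CK}{\mathsf{CK}}
\newcommand{\EG}{\mathrm{EG}}
\newcommand{\TG}{\mathrm{TG}}
\newcommand{\T}{\mathcal T}
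\newcommand{\dom}{\operatorname{dom}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\nent}{\models_{\mathsf n}}
\newcommand{\dual}{\mathord{\sim}}

\title{Tableau Consequence under Variable-Capturing Contexts:\\ Lifting by an Exact Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that tableau consequence between guarded formulas of the modal $\mu$-calculus, in Tamura's formulation by canonical tableaux, is preserved by every positive context, provided only that the resulting expressions are guarded formulas. The context may bind free variables of the inserted formulas, and the box-isolation, outer-binder and separation hypotheses of Tamura's lifting theorem are all removed. Conversely, every context that preserves the relation acts, up to tableau equivalence, as a positive one. The relation is also closed under positive substitution and, for guarded fixpoints, under Park induction and coinduction.
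These results come from an exact semantics: tableau consequence is entailment over a class of neighbourhood models. The proof merges traces by a positional strategy in a Rabin game.
It follows further that tableau consequence is \textsc{ExpTime}-complete and that, with $\top$ read as an atom, it coincides with entailment in a fixpoint extension of the constructive modal logic $\CK$.
\end{abstract}

\noindent\textbf{Keywords:} modal $\mu$-calculus, tableau consequence, precongruence, neighbourhood semantics, constructive modal logic, Rabin games.

\section{Introduction}

\subsection{Background}

Walukiewicz~\cite{Walukiewicz00} introduced \emph{tableau consequence} in order to prove the completeness of Kozen's axiomatisation of the modal $\mu$-calculus~\cite{Kozen83}. It is a simulation between the tableaux $\T_B$ and $\T_C$ of two guarded formulas, written $\T_B\Rightarrow\T_C$, and it is strictly stronger than entailment over Kripke models. The hardest step of the completeness proof establishes one instance of this relation, between an unfolded least fixpoint and a disjunctive normal form.

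Tamura~\cite{Tamura26} recently reformulated the relation on canonical tableaux and derived that step from a structural principle. His lifting theorem~\cite[Theorem~6.1]{Tamura26} states that
\begin{equation}\label{eq:lifting}
\T_B\Rightarrow\T_C\qquad\text{implies}\qquad\T_{A(B)}\Rightarrow\T_{A(C)}
\end{equation}
for clean guarded $A(X)$, $B$, $C$, with $X$ positive in $A$ and absent from $B$ and $C$, under three further hypotheses:
\begin{description}
\item[Box isolation.] In each of the three formulas, every argument of a cover modality is a fixpoint formula that occurs only as an argument of that cover formula.
\item[Outer binders.] Each of $B$ and $C$ begins with $\mu$ or $\nu$.
\item[Separation.] A variable bound in one of the three formulas does not occur in the other two.
\end{description}
The first two are normalisations of the syntax. The third restricts the content of the theorem. It excludes, for example, the passage from $\T_B\Rightarrow\T_C$ to $\T_{\mu x.B}\Rightarrow\T_{\mu x.C}$ when $x$ is free in $B$ or $C$. The proof in~\cite{Tamura26} depends on this restriction. It runs several copies of the given relation in parallel, resolves conflicts in favour of the oldest, and shows that each trace eventually stays in the context or in one copy. If the context binds a variable of $C$, a trace can leave $C$ and enter it again infinitely often.

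We remove all three hypotheses, determine which contexts satisfy~\eqref{eq:lifting}, and show that the relation obeys Park's rules.

\subsection{The reduction to a semantics}

Our method is to find a compositional semantics for which tableau consequence is both sound and complete. In a \emph{neighbourhood model} a world has a family of sets of successors. A diamond asks that its argument hold throughout some set of the family, and a box that it hold throughout all of them. For clean guarded $B$ and $C$ we prove that the following are equivalent (Theorem~\ref{thm:exact} and Section~\ref{sec:proof}):
\begin{enumerate}[(a)]
\item $\T_B\Rightarrow\T_C$.
\item $B$ entails $C$ in every neighbourhood model.
\item The verifier wins the \emph{trace game}, in which a single thread of $C$ is played against a branch of $\T_B$.
\end{enumerate}
The implication from (a) to (b) transports strategies in evaluation games. For (b) to (c), a winning strategy of the opponent is turned into a countermodel. The implication from (c) to (a) is where histories have to be merged. The verifier's objective is a Rabin condition, so she can win positionally, and then threads that meet at a disjunction resolve it in the same way. Once (a) and (b) are known to agree, lifting is monotonicity of denotations.

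\subsection{Related work}

The closest result is Tamura's theorem quoted above. Enqvist, Seifan and Venema~\cite{EnqvistSeifanVenema18} use a related consequence game on modal automata. Their Theorem~4 concerns the replacement of an automaton by its disjunctive companion, and is the automata-theoretic analogue of~\cite[Corollary~6.5]{Tamura26}.

Afshari, Leigh and Men\'endez Turata~\cite{AfshariLeighMenendez25} avoid tableau consequence. They work with an ill-founded calculus over Wijesekera's constructive modal logic~\cite{Wijesekera90}, for which they prove cut admissibility and a disjunctive normal form theorem. In their introduction they suggest, without proof, that tableau consequence is an intensional form of constructive implication. Theorem~\ref{thm:ck} proves a semantic version of this suggestion for Tamura's formulation. The appropriate base logic turns out to be the weaker system $\CK$~\cite{MendlerDePaiva05,deGrootShillitoClouston24}. A $\mu$-calculus over $\CK$ is studied by Pacheco~\cite{Pacheco26}; see Remark~\ref{rem:ck} for a difference in conventions.

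Several ingredients are borrowed. The modalities of our models are essentially those of Peleg's concurrent dynamic logic~\cite{Peleg87}. Without fixpoints, connections between neighbourhood and birelational semantics of constructive modal logics are known~\cite{Kojima12,DalmonteGrelloisOlivetti20}, as is the simulation of a neighbourhood modality by two normal ones~\cite{KrachtWolter99}. The trace game resembles the games of Dams and Namjoshi~\cite{DamsNamjoshi05} for checking properties of abstractions with fairness. Reading a model off a winning strategy follows Niwi\'nski and Walukiewicz~\cite{NiwinskiWalukiewicz96}. Positional strategies in Rabin games were used by Boker, Kuperberg, Lehtinen and Skrzypczak~\cite[Section~4]{BokerEtAl20} to make the choices of an alternating good-for-games word automaton independent of the path by which a state was reached. We apply their idea to tableaux.

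\subsection{Contributions}

All results concern guarded formulas and the relation of~\cite[Definition~3.26]{Tamura26}. Table~\ref{tab:comparison} compares the two lifting theorems.

\paragraph{Lifting through all positive contexts, and a converse.}
Implication~\eqref{eq:lifting} holds for every positive context, with or without variable capture, whenever its two results are guarded formulas (Theorem~\ref{thm:lifting}). Thus tableau consequence is a precongruence. An arbitrary context preserves the relation if and only if, up to tableau equivalence, its negative holes can be replaced by $\bot$ (Theorem~\ref{thm:converse}).

\paragraph{Fixpoint rules.}
The relation is closed under positive substitution. For guarded fixpoints it validates unfolding in both directions, induction and coinduction (Theorem~\ref{thm:park}). The tableau consequence needed in the completeness proof follows without box isolation (Corollary~\ref{cor:anf}).

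\paragraph{An exact semantics.}
Tableau consequence is neighbourhood entailment (Theorem~\ref{thm:exact}). It therefore reduces to ordinary validity, and it is \textsc{ExpTime}-complete (Theorem~\ref{thm:complexity}). It is also entailment over $\CK$-models, with $\top$ read as an atom and fixpoints taken in the lattice of propositions (Theorem~\ref{thm:ck}).

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Aspect} & \textbf{Tamura (2026)} & \textbf{Present paper}\\
\midrule
Box isolation, outer binders & Required & Not required\\
Variables of $A$, $B$, $C$ & Separated & May be shared or captured\\
Positivity & Assumed & Necessary up to equivalence\\
Fixpoint principles & Prefixpoint law for $\mu$ & Unfolding, induction, coinduction\\
Semantics & Sound for Kripke models & Exact for neighbourhood models\\
Merging of histories & Oldest copy wins & Positional Rabin strategy\\
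\bottomrule
\end{tabular}
\caption{The lifting theorem of~\cite{Tamura26} and its extension.}
\label{tab:comparison}
\end{table}

\paragraph{Reading guide and sources.}
Sections~\ref{sec:prelim} and~\ref{sec:tableaux} recall the definitions, and Section~\ref{sec:semantics} introduces the semantics. Section~\ref{sec:lifting} states the characterisation and derives the other results from it. Section~\ref{sec:proof} proves the characterisation and uses nothing from Section~\ref{sec:lifting}. We quote basic facts about threads, the adequacy of evaluation games on Kripke models, determinacy, determinisation, and the complexity of satisfiability. The normal form theorem of~\cite{Tamura26} is used only in Corollary~\ref{cor:anf}; the lifting theorem of that paper is not used.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax}

Let $\Prop$ be a countably infinite set of variables. A \emph{literal} is $\top$, $\bot$, $p$ or $\neg p$, with $p\in\Prop$. \emph{Formulas} are given by
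\[
\varphi::=l\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\nabla\Psi\mid\mu x.\varphi\mid\nu x.\varphi ,
\]
where $l$ is a literal and $\Psi$ a finite set of formulas. We let $\eta$ range over $\{\mu,\nu\}$. In $\eta x.\varphi$ the literal $\neg x$ must not occur in $\varphi$. The disjunction $\bigvee\Psi$ is bracketed to the right in a fixed order, with $\bigvee\emptyset=\bot$ and $\bigvee\{\psi\}=\psi$. On Kripke models the cover modality $\nabla\Psi$ means $\bigwedge_{\psi\in\Psi}\Diamond\psi\land\Box\bigvee\Psi$. Conversely, $\Diamond\varphi$ and $\Box\varphi$ are expressed by $\nabla\{\varphi,\top\}$ and $\nabla\emptyset\lor\nabla\{\varphi\}$.

We write $\dual\varphi$ for the De Morgan dual of $\varphi$~\cite[Definition~2.2]{Tamura26}. We need only that it introduces no new variables, exchanges $p$ with $\neg p$, and exchanges $\land$ with $\lor$.

A formula is \emph{guarded} if, in each subformula $\eta x.\alpha$, every free occurrence of $x$ in $\alpha$ lies under a $\nabla$ of $\alpha$. It is \emph{clean} if no variable is both free and bound, and each bound variable $x$ has exactly one subformula $\eta x.\varphi_x$, which may occur several times. We call $x$ a $\mu$-variable or a $\nu$-variable accordingly, and write $x\sqsubseteq y$ if the formula binding $y$ is a subformula of the formula binding $x$. Every guarded formula can be made clean by renaming bound variables.

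\subsection{Threads}

Let $\xi$ be clean and guarded. Its \emph{closure} $\Cl(\xi)$ consists of the subformulas of $\xi$ and the subformulas of $\bigvee\Psi$ for every subformula $\nabla\Psi$ of $\xi$. A literal is \emph{free} unless it is a bound variable of $\xi$. The free literals and the formulas $\nabla\Psi$ are called \emph{modal}. The \emph{local steps} on $\Cl(\xi)$ are
\[
\alpha_1\land\alpha_2\to\alpha_i,\qquad \alpha_1\lor\alpha_2\to\alpha_i,\qquad \eta x.\varphi_x\to\varphi_x,\qquad x\to\varphi_x .
\]
The last one \emph{regenerates} the bound variable $x$. The \emph{modal steps} lead from $\nabla\Psi$ to $\bigvee\Psi$ or to a member of $\Psi$. A \emph{thread} is an infinite sequence of consecutive steps. The following facts are standard; see~\cite{Venema24} or~\cite[Lemmas~3.9 and~3.14]{Tamura26}.

\begin{lemma}[Threads]\label{lem:threads}
Every thread contains infinitely many modal steps. Among the variables that it regenerates infinitely often there is a $\sqsubseteq$-least one.
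\end{lemma}

A thread is a \emph{$\mu$-thread} or a \emph{$\nu$-thread} according to the type of this variable. So its type depends only on the set of variables regenerated infinitely often.

\subsection{Conventions for games}

Games are played by $\exists$ and $\forall$ on directed graphs. A player who has to move and cannot do so loses. A \emph{play} is a finite or infinite path from the initial position, and a \emph{$\sigma$-play} is one that agrees with the strategy $\sigma$. A positional strategy $\sigma$ prescribes a move at every position where its owner has one. A \emph{$\sigma$-path} is then a path, from any position, that agrees with $\sigma$.

A \emph{Rabin condition} is a finite list of pairs $(G_i,F_i)$ of sets of positions. An infinite play satisfies it if, for some $i$, the play visits $G_i$ infinitely often and $F_i$ finitely often.

\begin{theorem}[Determinacy]\label{thm:determinacy}
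\begin{enumerate}
\item In a parity game on any arena, one of the players has a positional winning strategy~\cite{EmersonJutla91,Venema24}.
\item Suppose that the arena is countable and finitely branching, and that $\exists$ wins exactly those infinite plays that satisfy a given Rabin condition. Then $\exists$ has a positional winning strategy or $\forall$ has a winning strategy~\cite{Klarlund94,Zielonka98}.
\end{enumerate}
\end{theorem}

\section{Canonical tableaux and consequence}\label{sec:tableaux}

The notions of this section are those of~\cite[Section~3]{Tamura26}, with additional notation for children.

\subsection{Tableaux and traces}

Fix a clean guarded $\xi$. A \emph{choice function} $c$ selects a disjunct of each disjunction in $\Cl(\xi)$. A \emph{$c$-path} is a finite, possibly empty, sequence of consecutive local steps that follows $c$ at disjunctions. For $\Delta\subseteq\Cl(\xi)$, let $R_c(\Delta)$ be the set of triples $(\gamma,\varepsilon,Y)$ such that $\gamma\in\Delta$, $\varepsilon$ is modal, and some $c$-path from $\gamma$ to $\varepsilon$ regenerates exactly the variables in $Y$. Let $M_c(\Delta)$ be the set of middle components of these triples.

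\begin{definition}[Canonical tableau]\label{def:tableau}
The tree $\T_\xi$ has \emph{choice nodes} and \emph{modal nodes}, each with a label $L(\cdot)\subseteq\Cl(\xi)$. Its root is a choice node with label $\{\xi\}$.
\begin{itemize}
\item For each choice function $c$, a choice node $t$ has a modal child $m=t[c]$ with $L(m)=M_c(L(t))$. We put $R(t,m):=R_c(L(t))$. Choice functions with the same $R_c(L(t))$ give the same child.
\item The label of a modal node $m$ splits into a set $\Lit(m)$ of literals and a set $L^\nabla(m)$ of $\nabla$-formulas. The node is \emph{consistent} if $\Lit(m)$ contains neither $\bot$ nor a pair $p,\neg p$. Inconsistent nodes are leaves.
\item For each $\nabla\Psi\in L^\nabla(m)$ and $\psi\in\Psi$, a consistent modal node $m$ has a choice child $u=m[\nabla\Psi,\psi]$. It comes with the map $\varepsilon\mapsto\varepsilon^u$ on $L^\nabla(m)$ given by
\[
(\nabla\Psi)^u:=\psi,\qquad (\nabla\Theta)^u:=\textstyle\bigvee\Theta\quad(\Theta\neq\Psi),
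\]
and $L(u)$ is the range of this map. Pairs with the same map give the same child.
\end{itemize}
\end{definition}

The tree is finitely branching, and every choice node has a child. Two consequences of the shape of $\bigvee\Psi$ will be used repeatedly.
\begin{description}
\item[(D1)] If $u$ is a child of $m$ and $\nabla\Psi\in L^\nabla(m)$, then $(\nabla\Psi)^u$ can be reached from $\bigvee\Psi$ by zero or more disjunction steps.
\item[(D2)] If $\Psi\neq\emptyset$, then for every $c$ some $c$-path consisting of disjunction steps leads from $\bigvee\Psi$ to a member of $\Psi$.
\end{description}

A \emph{trace} on an infinite branch $t_0m_0t_1m_1\cdots$ is a sequence of triples $(\gamma_j,\varepsilon_j,Y_j)\in R(t_j,m_j)$ with $\varepsilon_j\in L^\nabla(m_j)$ and $\gamma_{j+1}=\varepsilon_j^{t_{j+1}}$. If $c_j$ is any choice function with $m_j=t_j[c_j]$, then the $j$-th triple is witnessed by a $c_j$-path. Joining such paths by modal steps gives a thread, whose type depends only on the sets $Y_j$. We call the trace a \emph{$\mu$-trace} if this is a $\mu$-thread. An infinite branch is \emph{even} if it carries a $\mu$-trace, and \emph{odd} otherwise.

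A B\"uchi automaton can guess a $\mu$-trace along a branch. Determinising it~\cite{Piterman07} and running the result from the root gives the next lemma; see~\cite[Lemma~4.6 and Theorem~4.7]{Tamura26}.

\begin{lemma}[Priorities]\label{lem:priorities}
There is a map $\pri$ from the nodes of $\T_\xi$ to a finite set of natural numbers such that an infinite branch is even iff the largest priority occurring infinitely often on it is even.
\end{lemma}

\subsection{Consequence relations}

Let $B$ and $C$ be clean and guarded. Nodes of $\T_B$ are called \emph{left} nodes and carry a tilde; nodes of $\T_C$ are \emph{right} nodes. A pair $(\tilde m,m)$ of modal nodes is \emph{live} if $\tilde m$ is consistent and $L^\nabla(m)\neq\emptyset$.

\begin{definition}[Tableau consequence {\cite[Definition~3.26]{Tamura26}}]\label{def:consequence}
Let $Z$ be a set of pairs, each consisting of a left and a right node of the same kind. A \emph{$Z$-path} is a pair of paths $\tilde t_0\tilde m_0\tilde t_1\tilde m_1\cdots$ and $t_0m_0t_1m_1\cdots$ from the roots, both infinite or both ending at modal nodes of the same depth, with $(\tilde m_j,m_j)\in Z$ for all $j$. We call $Z$ a \emph{consequence relation} if it contains the pair of roots and satisfies the following.
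\begin{description}
\item[(R-ch)] For each choice pair $(\tilde t,t)\in Z$, every child of $\tilde t$ is related to some child of $t$.
\item[(R-loc)] For each modal pair $(\tilde m,m)\in Z$ with $\tilde m$ consistent, $\Lit(m)\subseteq\Lit(\tilde m)$, so that $m$ is consistent; moreover $L^\nabla(m)\neq\emptyset$ implies $L^\nabla(\tilde m)\neq\emptyset$.
\item[(R-back)] For each live $(\tilde m,m)\in Z$ and each child $u$ of $m$, some child $\tilde u$ of $\tilde m$ has $(\tilde u,u)\in Z$.
\item[(R-forth$^2$)] For each live $(\tilde m,m)\in Z$, every consistent grandchild of $\tilde m$ is related to some grandchild of $m$.
\item[(R-par)] On each infinite $Z$-path whose right branch is even, the left branch is even.
\end{description}
We write $\T_B\Rightarrow\T_C$ if a consequence relation exists.
\end{definition}

\begin{remark}[Pruning]\label{rem:pruning}
The lifting theorem of~\cite{Tamura26} also asserts that every modal pair of the lifted relation lies on a path of that relation. This can always be arranged. Keep the root pair, the modal pairs on $Z$-paths, and the choice pairs of $Z$ whose parents form such a modal pair. Every witness required for a retained pair is retained, and (R-loc) and (R-par) pass to subrelations.
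\end{remark}

\section{Neighbourhood semantics}\label{sec:semantics}

\subsection{Interpretations}

We shall compare several kinds of model, so we define denotations once for all of them. An \emph{interpretation} $(\mathbb L,\nabla,V)$ consists of a complete lattice $\mathbb L$, a map $V$ from literals to $\mathbb L$, and a map $\nabla$ from finite subsets of $\mathbb L$ to $\mathbb L$ such that $\nabla\{a_1,\dots,a_n\}\le\nabla\{b_1,\dots,b_n\}$ whenever $a_i\le b_i$ for all $i$. The denotation $\den\varphi_V$ is given by $V$ on literals, by join and meet on $\lor$ and $\land$, and by $\den{\nabla\Psi}_V=\nabla\{\den\psi_V\mid\psi\in\Psi\}$. The formulas $\mu x.\alpha$ and $\nu x.\alpha$ denote the least and greatest fixpoints of the monotone map $a\mapsto\den\alpha_{V[x\mapsto a]}$. Here $V[x\mapsto a]$ sends $x$ to $a$ and $\neg x$ to the least element, and otherwise agrees with $V$. The value at $\neg x$ does not affect $\alpha$.

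\begin{lemma}[Transfer]\label{lem:transfer}
Let $(\mathbb L,\nabla,V)$ and $(\mathbb L',\nabla',V')$ be interpretations, and let $h:\mathbb L\to\mathbb L'$ preserve arbitrary joins and meets. Suppose that $h(V(l))\le V'(l)$ for all literals $l$, and $h(\nabla\mathcal A)\le\nabla'h[\mathcal A]$ for all finite $\mathcal A\subseteq\mathbb L$. Then $h(\den\varphi_V)\le\den\varphi_{V'}$ for every $\varphi$. The same holds with $=$ in place of $\le$ throughout.
\end{lemma}

\begin{proof}
Use induction on $\varphi$, for all pairs $V,V'$ at once. Only the fixpoint cases need an argument. Let $a_\kappa$ and $a'_\kappa$ be the ordinal approximants of $\eta x.\alpha$ in the two interpretations. Then $h(a_\kappa)\le a'_\kappa$ for all $\kappa$. At zero and at limits this holds because $h$ preserves joins and meets. At successors it is the induction hypothesis for $\alpha$, applied to $V[x\mapsto a_\kappa]$ and $V'[x\mapsto a'_\kappa]$. For large $\kappa$ the approximants are the fixpoints. The argument for equality is identical.
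\end{proof}

\subsection{Neighbourhood models}

\begin{definition}[Neighbourhood model]\label{def:model}
A \emph{neighbourhood model} $\mathbb M=(S,N,V)$ consists of a set $S$, a partial map $N$ from $S$ to $\mathcal P(\mathcal P(S))$, and a map $V$ from literals to $\mathcal P(S)$ with $V(\bot)=\emptyset$ and $V(p)\cap V(\neg p)=\emptyset$ for all $p$. It is an interpretation on $\mathcal P(S)$, with
\[
s\in\nabla\mathcal A\iff s\in\dom N,\quad \forall P\in\mathcal A\ \exists U\in N(s)\ (U\subseteq P),\quad\text{and}\quad \bigcup N(s)\subseteq\bigcup\mathcal A .
\]
We write $\den\varphi^{\mathbb M}$ for the denotation, and $B\nent C$ if $\den B^{\mathbb M}\subseteq\den C^{\mathbb M}$ for every $\mathbb M$.
\end{definition}

A neighbourhood $U\in N(s)$ may be empty, and so may $N(s)$. The set $V(\top)$ is arbitrary, because (R-loc) treats $\top$ like any other literal; Remark~\ref{rem:top} covers the alternative convention. Replacing $V$ by $V[x\mapsto P]$ gives another neighbourhood model, written $\mathbb M[x\mapsto P]$. A Kripke model is the special case with $N(s)=\{\{s'\}\mid sRs'\}$, $V(\top)=S$ and $V(\neg p)=S\setminus V(p)$.

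\begin{example}\label{ex:failures}
The formula $\nabla\{p\lor q\}$ entails $\nabla\{p\}\lor\nabla\{q\}\lor\nabla\{p,q\}$ over Kripke models. This fails at a world whose only neighbourhood is $\{a,b\}$, where $V(p)=\{a\}$ and $V(q)=\{b\}$ with $a\neq b$. Also $\nabla\{\bot\}\not\nent\bot$, since $\nabla\{\bot\}$ holds at $s$ when $N(s)=\{\emptyset\}$.
\end{example}

\subsection{Translation and evaluation games}

Take new variables $\mathsf e$, $\mathsf t$ and $\bar p$ for $p\in\Prop$. The translation $\varphi^*$, into the usual syntax with $\Diamond$ and $\Box$, commutes with $\land$, $\lor$, $\mu x$ and $\nu x$, and satisfies
\[
p^*=p,\quad(\neg p)^*=\neg p\land\bar p,\quad\top^*=\mathsf t,\quad\bot^*=\bot,\quad
(\nabla\Psi)^*=\mathsf e\land\bigwedge_{\psi\in\Psi}\Diamond\Box\psi^*\land\Box\Box\bigl(\textstyle\bigvee\Psi\bigr)^* .
\]
It preserves cleanness and the order $\sqsubseteq$. The number of distinct subformulas of $\varphi^*$ is linear in the length of $\varphi$.

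For a Kripke model $\mathbb K=(W,R,\lambda)$, write $\|\cdot\|^{\mathbb K}$ for ordinary denotations and $R(v)$ for the set of successors of $v$. Let $\mathbb K^\flat$ be the neighbourhood model on $W$ with $\dom N=\lambda(\mathsf e)$, $N(w)=\{R(v)\mid wRv\}$ and $V(l)=\|l^*\|^{\mathbb K}$. In the other direction, for $\mathbb M=(S,N,V)$ let $\mathbb M^\sharp$ be the Kripke model on the disjoint union of $S$ and $\mathcal P(S)$, with edges from $s\in\dom N$ to each $U\in N(s)$ and from each $U$ to its members. Its valuation sends $p$, $\bar p$, $\mathsf t$, $\mathsf e$ to $V(p)$, $V(\neg p)$, $V(\top)$, $\dom N$.

\begin{lemma}[Translation]\label{lem:translation}
We have $\den\varphi^{\mathbb K^\flat}=\|\varphi^*\|^{\mathbb K}$ and $\den\varphi^{\mathbb M}=S\cap\|\varphi^*\|^{\mathbb M^\sharp}$. Hence $B\nent C$ iff $B^*\to C^*$ is valid on Kripke models.
\end{lemma}

\begin{proof}
The first equation follows by induction on $\varphi$, since the three parts of $(\nabla\Psi)^*$ express the three conditions of Definition~\ref{def:model}. In $(\mathbb M^\sharp)^\flat$, the map $N$ is the same as in $\mathbb M$, and each point of $S$ satisfies the same literals as in $\mathbb M$. So Lemma~\ref{lem:transfer} applies, with equality, to $P\mapsto P\cap S$, and the second equation follows from the first. The two equations transfer countermodels in the two directions.
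\end{proof}

For clean guarded $\xi$, the \emph{evaluation game} $\EG(\xi,\mathbb M)$ has main positions $(\varphi,s)\in\Cl(\xi)\times S$. If $\varphi$ is not modal, a local step is made and $s$ is kept; $\forall$ moves at conjunctions and $\exists$ otherwise. At a free literal $l$ the play ends, and $\exists$ wins iff $s\in V(l)$. At $(\nabla\Psi,s)$ she loses if $s\notin\dom N$. Otherwise $\forall$ makes one of two challenges.
\begin{itemize}
\item \emph{Diamond challenge:} he names $\psi\in\Psi$, she chooses $U\in N(s)$, he chooses $s'\in U$, and the play continues at $(\psi,s')$.
\item \emph{Box challenge:} he chooses $s'\in\bigcup N(s)$, and the play continues at $(\bigvee\Psi,s')$.
\end{itemize}
The formulas of an infinite play form a thread, and $\exists$ wins iff it is a $\nu$-thread.

\begin{lemma}[Adequacy]\label{lem:adequacy}
We have $s\in\den\xi^{\mathbb M}$ iff $\exists$ wins $\EG(\xi,\mathbb M)$ from $(\xi,s)$. In that case she has a positional winning strategy.
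\end{lemma}

\begin{proof}
Consider the usual evaluation game of $\xi^*$ on $\mathbb M^\sharp$. At $((\nabla\Psi)^*,s)$ the player $\forall$ selects a conjunct. Selecting $\mathsf e$ tests whether $s\in\dom N$. Selecting $\Diamond\Box\psi^*$ leads to the moves of a diamond challenge, and selecting the last conjunct to those of a box challenge. All other moves, and all regenerations, are as in $\EG(\xi,\mathbb M)$. So the two games have the same winner. By the adequacy theorem for Kripke models~\cite{EmersonJutla91,Venema24}, this winner is $\exists$ iff $s\in\|\xi^*\|^{\mathbb M^\sharp}$, and Lemma~\ref{lem:translation} gives the first claim. The winning condition is the usual parity condition on regenerated variables, so Theorem~\ref{thm:determinacy}(1) gives the second.
\end{proof}

\section{Lifting and its applications}\label{sec:lifting}

\subsection{The characterisation and the lifting theorem}

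\begin{theorem}[Exact semantics]\label{thm:exact}
For all clean guarded formulas $B$ and $C$,
\[
\T_B\Rightarrow\T_C\quad\Longleftrightarrow\quad B\nent C .
\]
\end{theorem}

The proof is postponed to Section~\ref{sec:proof}. The theorem shows that tableau consequence is a preorder and is invariant under renaming of bound variables. For guarded formulas that need not be clean, we therefore write $B\Rightarrow C$ if the relation holds between the tableaux of some, equivalently any, clean renamings. We write $B\Leftrightarrow C$, and speak of \emph{tableau equivalence}, if it holds in both directions.

\begin{definition}[Contexts]\label{def:context}
A \emph{context} is a formula $A$ with a distinguished variable $X$ that is not bound in $A$. It is \emph{positive} if $\neg X$ does not occur in it. The expression $A[B]$ is obtained by writing $B$ for every literal $X$ and $\dual B$ for every literal $\neg X$, \emph{without renaming any variable}. We call $B$ \emph{admissible} for $A$ if $B$ and $A[B]$ are guarded formulas.
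\end{definition}

Admissibility says only that the tableaux in question exist. For positive $A$ it is automatic when $A$ and $B$ are guarded and no free variable of $B$ is bound in $A$.

\begin{theorem}[Lifting through arbitrary positive contexts]\label{thm:lifting}
Let $A$ be a positive context and let $B$ and $C$ be admissible for $A$. If $B\Rightarrow C$, then $A[B]\Rightarrow A[C]$. In particular, $B\Rightarrow C$ implies $\eta x.B\Rightarrow\eta x.C$ whenever the latter two are guarded formulas.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact} we have $B\nent C$, and it suffices to show $A'[B]\nent A'[C]$ for every subformula $A'$ of $A$. We use induction on $A'$. The case $A'=X$ is the hypothesis. Other literals are unchanged, and $\land$, $\lor$ and $\nabla$ are monotone. Let $A'=\eta x.A''$ and fix $\mathbb M$. For every $P\subseteq S$, the induction hypothesis applied to the model $\mathbb M[x\mapsto P]$ gives
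\[
\den{A''[B]}^{\mathbb M[x\mapsto P]}\subseteq\den{A''[C]}^{\mathbb M[x\mapsto P]},
\]
whether or not $x$ is free in $B$ and $C$. A pointwise inclusion between monotone maps passes to their least and greatest fixpoints.
\end{proof}

With Remark~\ref{rem:pruning}, this gives the consequence relation of~\cite[Theorem~6.1]{Tamura26} as a special case.

\subsection{The contexts that lift}

For a context $A$, let $A^+$ be the positive context obtained by replacing $\neg X$ with $\bot$.

\begin{theorem}[Converse of lifting]\label{thm:converse}
For every context $A$ the following are equivalent, where $B$ and $C$ range over the formulas admissible for $A$.
\begin{enumerate}[(i)]
\item $B\Rightarrow C$ always implies $A[B]\Rightarrow A[C]$.
\item $B\Leftrightarrow C$ always implies $A[B]\Leftrightarrow A[C]$.
\item $A[B]\Leftrightarrow A^+[B]$ for every $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
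Clearly (i) implies (ii). A formula admissible for $A$ is admissible for $A^+$, so (iii) implies (i) by Theorem~\ref{thm:lifting}.

Assume (ii) and let $B$ be admissible. Take a fresh variable $q$ and put $B':=B\lor(q\land\neg q)$, so that $\dual B'=\dual B\land(\neg q\lor q)$. Then $B'$ is admissible, and it has the same denotation as $B$ in every neighbourhood model. By (ii) and Theorem~\ref{thm:exact}, the same is true of $A[B']$ and $A[B]$.

Consider the models with $V(q)=V(\neg q)=\emptyset$. In them $\dual B'$ denotes $\emptyset$, and their class is closed under updating the bound variables of $A$. By induction on $A$, the formulas $A[B']$ and $A^+[B]$ have the same denotation in these models. Hence so do $A[B]$ and $A^+[B]$. Neither of these two contains $q$, so they agree in all models, and Theorem~\ref{thm:exact} gives~(iii).
\end{proof}

For example, $X\lor(X\land\neg X)$ preserves tableau consequence. The context $X\lor\neg X$ does not, although it is constant over Kripke models, because $p\lor\neg p\not\Rightarrow p\lor\bot$.

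\subsection{Fixpoint rules and the least-fixpoint step}

Here $\alpha(B)$ denotes the capture-avoiding substitution of $B$ for $x$ in $\alpha$. It is guarded if $\alpha$ and $B$ are.

\begin{theorem}[Substitution and Park's rules]\label{thm:park}
Let $\alpha$, $\beta$, $B$, $C$ be guarded formulas, and suppose that $\neg x$ occurs in neither $\alpha$ nor $\beta$.
\begin{enumerate}
\item If $\alpha\Rightarrow\beta$ and $B\Rightarrow C$, then $\alpha(B)\Rightarrow\beta(C)$.
\end{enumerate}
Suppose in addition that every free occurrence of $x$ in $\alpha$ lies under a $\nabla$.
\begin{enumerate}\setcounter{enumi}{1}
\item $\eta x.\alpha\Leftrightarrow\alpha(\eta x.\alpha)$.
\item If $\alpha(B)\Rightarrow B$, then $\mu x.\alpha\Rightarrow B$.
\item If $B\Rightarrow\alpha(B)$, then $B\Rightarrow\nu x.\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
All the formulas displayed are guarded, so we may read $\Rightarrow$ as $\nent$. Fix $\mathbb M$ and put $F_\alpha(P):=\den\alpha^{\mathbb M[x\mapsto P]}$. This map is monotone, and $\den{\alpha(D)}=F_\alpha(\den D)$ for every $D$, by induction on $\alpha$. For (1) we have $F_\alpha(\den B)\subseteq F_\alpha(\den C)\subseteq F_\beta(\den C)$. Statement (2) says that $\den{\eta x.\alpha}$ is a fixpoint of $F_\alpha$. Statements (3) and (4) are the Knaster--Tarski theorem for $F_\alpha$.
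\end{proof}

Tamura assigns to each clean guarded $\varphi$ a guarded disjunctive formula $\anf(\varphi)$ with $\varphi\Leftrightarrow\anf(\varphi)$. It has no new free variables, and free variables that occur only positively, or only under $\nabla$, keep that property~\cite[Theorem~4.19, Definition~3.29 and Lemma~3.32]{Tamura26}.

\begin{corollary}[Normal forms]\label{cor:anf}
\begin{enumerate}
\item If $B$ is clean and admissible for a positive context $A$, then $A[B]\Leftrightarrow A[\anf(B)]$.
\item If $\eta x.\alpha$ is clean and guarded and $\widehat\varphi=\anf(\eta x.\alpha)$, then $\alpha(\widehat\varphi)\Leftrightarrow\widehat\varphi$.
\end{enumerate}
\end{corollary}

\begin{proof}
The preservation properties make $\anf(B)$ admissible for $A$, so (1) follows from Theorem~\ref{thm:lifting}. For (2), Theorem~\ref{thm:park} gives $\alpha(\widehat\varphi)\Leftrightarrow\alpha(\eta x.\alpha)\Leftrightarrow\eta x.\alpha\Leftrightarrow\widehat\varphi$.
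\end{proof}

Part~(1) extends~\cite[Corollary~6.5]{Tamura26} to replacement under binders. The left-to-right half of~(2), for $\eta=\mu$ and disjunctive $\alpha$, is the tableau consequence used in the least-fixpoint step of the completeness proof~\cite[Proposition~6.4]{Tamura26}.

\subsection{Complexity}

\begin{theorem}[Complexity]\label{thm:complexity}
For guarded $B$ and $C$, we have $B\Rightarrow C$ iff $B^*\to C^*$ is valid on Kripke models. Deciding $B\Rightarrow C$ is \textsc{ExpTime}-complete, even when $C$ is the fixed formula $\Omega:=\mu z.\nabla\{z,\top\}$.
\end{theorem}

\begin{proof}
The equivalence combines Theorem~\ref{thm:exact} with Lemma~\ref{lem:translation}. Satisfiability of a clean $\mu$-calculus formula with $n$ distinct subformulas is decidable in time $2^{n^{O(1)}}$~\cite{EmersonJutla99,Wilke01}; see~\cite{KupkeMartiVenema20} for this measure of size. After renaming the bound variables of $B$ and $C$ apart, this gives the upper bound.

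Kripke satisfiability of guarded formulas is \textsc{ExpTime}-hard, already for formulas $\alpha\land\nu y.(\beta\land\Box y)$ with $\alpha,\beta$ free of fixpoints~\cite{FischerLadner79,BlackburnDeRijkeVenema01}. Expressing $\Diamond$ and $\Box$ by $\nabla$ increases length only linearly. For guarded $D$, let $D^\circ$ be obtained by recursively replacing each $\nabla\Psi$ with $\nabla\{\psi^\circ\land\top\mid\psi\in\Psi\}$. It suffices to show that $D$ has a Kripke model iff $D^\circ\not\nent\Omega$.

In a Kripke model, $D^\circ$ is equivalent to $D$, and $\Omega$ is equivalent to $\mu z.\Diamond z$, which is false everywhere. This proves one direction.

Conversely, let $\mathbb M=(S,N,V)$ be a neighbourhood model in which $\den{D^\circ}$ meets $G:=S\setminus\den\Omega$. Make $G$ a Kripke model, with $\lambda(p)=V(p)\cap G$ and $R(s)=G\cap\bigcup N(s)$; put $R(s)=\emptyset$ if $s\notin\dom N$. The set $\den{D^\circ}$ is the denotation of $D$ in $(\mathcal P(S),\nabla^\circ,V)$, where $\nabla^\circ\mathcal A:=\nabla\{P\cap V(\top)\mid P\in\mathcal A\}$. We check the inequalities of Lemma~\ref{lem:transfer} for $P\mapsto P\cap G$.

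For literals they follow from the conditions on $V$. Let $s\in G\cap\nabla^\circ\mathcal A$. Every member of $R(s)$ lies in some $P\in\mathcal A$, and $\bigcup N(s)\subseteq V(\top)$. Given $P\in\mathcal A$, choose $U\in N(s)$ with $U\subseteq P\cap V(\top)$. If $U$ were disjoint from $G$, we would have $s\in\nabla\{\den\Omega,V(\top)\}=\den\Omega$, which is false. So $R(s)$ meets $P$. The lemma now shows that $D$ holds in the Kripke model at every point of $\den{D^\circ}\cap G$.
\end{proof}

\subsection{Constructive entailment}

We use birelational models with a single inconsistent world, following~\cite{deGrootShillitoClouston24}. A \emph{$\CK$-model} $(W,\ast,\le,R,\lambda)$ has a preorder $\le$ and a relation $R$ on $W$, and a world $\ast$ such that $R(\ast)=\{\ast\}$ and $\ast\le w$ only for $w=\ast$. A \emph{proposition} is a $\le$-upward closed set containing $\ast$. The propositions form a complete lattice with least element $\{\ast\}$. The map $\lambda$ assigns a proposition to each variable and to the atom $\top$. We interpret $\bot$ by $\{\ast\}$, and $\neg p$ by the intuitionistic negation $\{w\mid\forall v\ge w\ (v\in\lambda(p)\text{ implies }v=\ast)\}$. Put
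\[
\Box P:=\{w\mid\forall v\ge w\ \ R(v)\subseteq P\},\qquad
\Diamond P:=\{w\mid\forall v\ge w\ \ R(v)\cap P\neq\emptyset\},
\]
and $\nabla\mathcal A:=\bigcap_{P\in\mathcal A}\Diamond P\cap\Box\bigl(\{\ast\}\cup\bigcup\mathcal A\bigr)$. This defines an interpretation on the lattice of propositions, and fixpoints are taken in that lattice.

\begin{theorem}[Constructive entailment]\label{thm:ck}
For guarded $B$ and $C$, we have $B\Rightarrow C$ iff $\den B\subseteq\den C$ in every $\CK$-model, under the interpretation just defined.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact} it suffices to convert countermodels in both directions. In each direction we obtain a $\CK$-model on $W$ and a neighbourhood model on a set $S\subseteq W\setminus\{\ast\}$. The map $h(P)=P\cap S$ from propositions to $\mathcal P(S)$ preserves all joins and meets. We check that it commutes with $\nabla$ and with the values of literals. By Lemma~\ref{lem:transfer}, each point of $S$ then satisfies the same formulas in the two models.

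\emph{From a $\CK$-model.} Put $S:=W\setminus\{\ast\}$ and $V(l):=\den l\cap S$. Reflexivity of $\le$ gives $V(p)\cap V(\neg p)=\emptyset$. For $s\in S$ let $\Suc(s):=S\cap\bigcup_{v\ge s}R(v)$, and
\[
N_0(s):=\{U\subseteq\Suc(s)\mid R(v)\text{ meets }U\cup\{\ast\}\text{ for every }v\ge s\}.
\]
For a proposition $P$, we have $s\in\Box P$ iff $\Suc(s)\subseteq P$. Also $s\in\Diamond P$ iff some $U\in N_0(s)$ is included in $P$; for the forward direction take $U=P\cap\Suc(s)$.

If $N_0(s)=\emptyset$ and $\Suc(s)\neq\emptyset$, leave $N(s)$ undefined. Such an $s$ lies in no $\Diamond P$ and not in $\Box\{\ast\}$, hence in no $\nabla\mathcal A$. Otherwise put $N(s):=N_0(s)$. Then $\bigcup N(s)=\Suc(s)$, because a non-empty $N_0(s)$ contains $\Suc(s)$. So $h$ commutes with $\nabla$. A world of $\den B\setminus\den C$ cannot be $\ast$, and so lies in $S$.

\emph{From a neighbourhood model $(S,N,V)$.} Take a new point $\ast$. For $s\in\dom N$ put $D(s):=\bigcup N(s)$, and let $T(s)$ consist of $\{\ast\}$ and of all $Y\subseteq D(s)$ that meet every member of $N(s)$. For $s\notin\dom N$ put $D(s):=\{s\}$ and $T(s):=\{\{\ast\},\emptyset\}$. The worlds are $\ast$, the points of $S$, and new points $(s,Y)$ for $Y\in T(s)$. The only strict inequalities are $s<(s,Y)$. Put
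\begin{gather*}
R(s):=D(s)\cup\{\ast\},\qquad R(s,Y):=Y,\qquad R(\ast):=\{\ast\},\\
\lambda(p):=V(p)\cup\{(s,Y)\mid s\notin V(\neg p)\}\cup\{\ast\},\qquad\lambda(\top):=V(\top)\cup(W\setminus S).
\end{gather*}
The set $\lambda(p)$ is upward closed because $V(p)\cap V(\neg p)=\emptyset$. Since $T(s)\neq\emptyset$, a point $s\in S$ satisfies the intuitionistic negation of $p$ iff $s\in V(\neg p)$. So $h$ respects literals.

For a proposition $P$, we have $s\in\Box P$ iff $D(s)\subseteq P$, and $s\in\Diamond P$ iff every $Y\in T(s)$ meets $P$. If $s\notin\dom N$, it follows that $s$ lies in no $\nabla\mathcal A$. Let $s\in\dom N$. If some $U\in N(s)$ is included in $P$, then every $Y\in T(s)$ meets $P$. If none is, then $D(s)\setminus P$ belongs to $T(s)$ and misses $P$. So $h$ again commutes with $\nabla$.
\end{proof}

\begin{remark}\label{rem:ck}
The inconsistent world is needed: $\Diamond\bot\to\bot$ holds in Wijesekera's logic, whereas $\nabla\{\bot\}\not\Rightarrow\bot$ by Example~\ref{ex:failures}. Pacheco~\cite{Pacheco26} iterates least fixpoints from the empty set. We start from the denotation of $\bot$, so that $\bot$ entails every formula, and Theorem~\ref{thm:ck} is asserted for this convention only.
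\end{remark}

\section{Proof of the characterisation}\label{sec:proof}

Fix clean guarded formulas $B$ and $C$. Nothing is assumed about variables or subformulas that they may share.

\subsection{The trace game}

\begin{definition}[Trace game]\label{def:trace-game}
The game $\TG(B,C)$ has positions $(\varphi,\tilde t)$, $(\varphi,\tilde m)$ and $\langle\varphi,\tilde m\rangle$, where $\varphi\in\Cl(C)$, $\tilde t$ is a choice node of $\T_B$, and $\tilde m$ is a consistent modal node of $\T_B$. The initial position is $(C,\tilde t_0)$, where $\tilde t_0$ is the root.
\begin{description}
\item[(T1)] At $(\varphi,\tilde t)$, the player $\forall$ moves to $(\varphi,\tilde m)$ for a consistent child $\tilde m$ of $\tilde t$.
\item[(T2)] At $(\varphi,\tilde m)$ with $\varphi$ not modal, a local step is made and $\tilde m$ is kept. The move belongs to $\forall$ at conjunctions and to $\exists$ otherwise.
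\item[(T3)] At $(l,\tilde m)$ with $l$ a free literal, the play ends, and $\exists$ wins iff $l\in\Lit(\tilde m)$.
\item[(T4)] At $(\nabla\Psi,\tilde m)$, the player $\exists$ loses if $L^\nabla(\tilde m)=\emptyset$. Otherwise $\forall$ moves to $\langle\psi,\tilde m\rangle$ for some $\psi\in\Psi$, or to $(\bigvee\Psi,\tilde u)$ for a child $\tilde u$ of $\tilde m$.
\item[(T5)] At $\langle\psi,\tilde m\rangle$, the player $\exists$ moves to $(\psi,\tilde u)$ for a child $\tilde u$ of $\tilde m$.
\end{description}
The steps made at (T2) and (T4) in an infinite play form a thread of $C$. By Lemma~\ref{lem:threads}, the nodes of the play run through an infinite branch of $\T_B$. The play is won by $\exists$ iff the branch is even or the thread is a $\nu$-thread.
\end{definition}

\begin{lemma}[Positionality]\label{lem:rabin}
In $\TG(B,C)$, either $\exists$ has a positional winning strategy or $\forall$ has a winning strategy.
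\end{lemma}

\begin{proof}
The arena is countable and finitely branching. Give each position the priority of its node under Lemma~\ref{lem:priorities}. For each even priority $k$, let $G_k$ be the set of positions of priority $k$ and $F_k$ the set of those of larger priority. Every node on the branch of an infinite play occurs in that play at least once and only finitely often. So the play satisfies one of these pairs iff its branch is even.

For each $\nu$-variable $x$ of $C$, let $G_x$ be the set of positions $(x,\tilde m)$. Let $F_x$ be the set of positions $(y,\tilde m)$ with $y$ bound in $C$ and $x\not\sqsubseteq y$. By Lemma~\ref{lem:threads}, a play satisfies one of these pairs iff its thread is a $\nu$-thread. The two lists together form a Rabin condition for $\exists$, and Theorem~\ref{thm:determinacy}(2) applies.
\end{proof}

\subsection{Soundness}

The following argument adapts~\cite[Theorem~3.12 and Proposition~3.31]{Tamura26} to neighbourhoods.

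\begin{proposition}\label{prop:sound}
If $\T_B\Rightarrow\T_C$, then $B\nent C$.
\end{proposition}

\begin{proof}
Let $Z$ be a consequence relation and $s_0\in\den B^{\mathbb M}$. By Lemma~\ref{lem:adequacy}, $\exists$ has a positional strategy $f$ that wins $\EG(B,\mathbb M)$ from $(B,s_0)$. At each world $s$ it determines a choice function $f_s$ on $\Cl(B)$.

\emph{Following $f$ in the left tableau.} Say that a left node \emph{holds at} $s$ if $(\gamma,s)$ lies on an $f$-play for every $\gamma$ in its label. The root holds at $s_0$. If a choice node $\tilde t$ holds at $s$, then so does $\tilde t[f_s]$. Suppose that a modal node $\tilde m$ holds at $s$. Since $f$ is winning, $s\in V(l)$ for all $l\in\Lit(\tilde m)$, and so $\tilde m$ is consistent. For the same reason $s\in\dom N$ if $L^\nabla(\tilde m)\neq\emptyset$.

For a child $\tilde u$ of $\tilde m$, write $(\tilde m,s)\leadsto(\tilde u,s')$ if for every $\varepsilon\in L^\nabla(\tilde m)$ there is an $f$-path without regenerations from $(\varepsilon,s)$ to $(\varepsilon^{\tilde u},s')$. In that case $\tilde u$ holds at $s'$. If $\tilde m$ holds at $s$ and $L^\nabla(\tilde m)\neq\emptyset$, then:
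\begin{enumerate}[(i)]
\item for each child $\tilde u$ of $\tilde m$ there is $U\in N(s)$ with $(\tilde m,s)\leadsto(\tilde u,s')$ for all $s'\in U$;
\item for each $s'\in\bigcup N(s)$ there is a child $\tilde u$ of $\tilde m$ with $(\tilde m,s)\leadsto(\tilde u,s')$.
\end{enumerate}
For (i), write $\tilde u=\tilde m[\nabla\Theta,\theta]$, and let $U$ be the answer of $f$ to the diamond challenge $\theta$ at $(\nabla\Theta,s)$. The other members of $L^\nabla(\tilde m)$ reach their images by the box challenge $s'$. For (ii), take any $\nabla\Theta\in L^\nabla(\tilde m)$. The position $(\bigvee\Theta,s')$ lies on an $f$-play, so $\Theta\neq\emptyset$. By (D2), $f$ leads from it through disjunctions to some $(\theta,s')$ with $\theta\in\Theta$. Take $\tilde u:=\tilde m[\nabla\Theta,\theta]$, and again use box challenges for the other formulas.

\emph{A strategy in $\EG(C,\mathbb M)$.} The player $\exists$ plays from $(C,s_0)$ in rounds and builds a $Z$-path as she goes. Round $j$ starts at a position $(\gamma_j,s_j)$. At that point she has built paths ending in $\tilde t_j\tilde m_j$ and $t_jm_j$ such that
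\[
\tilde t_j\text{ holds at }s_j,\qquad\tilde m_j=\tilde t_j[f_{s_j}],\qquad(\tilde m_j,m_j)\in Z,\qquad\gamma_j\in L(t_j).
\]
For $j=0$ the node $m_0$ is supplied by (R-ch) at the roots.

She takes a choice function $c_j$ with $m_j=t_j[c_j]$ and follows it until the play reaches a modal formula $\varepsilon_j$. Then $\varepsilon_j\in L(m_j)$. If it is a literal, it belongs to $\Lit(\tilde m_j)$ by (R-loc), and she wins. Otherwise $\varepsilon_j=\nabla\Psi$ and the pair $(\tilde m_j,m_j)$ is live. By (R-loc), $L^\nabla(\tilde m_j)\neq\emptyset$, and hence $s_j\in\dom N$.
\begin{itemize}
\item On a diamond challenge $\psi$, she puts $t_{j+1}:=m_j[\nabla\Psi,\psi]$. By (R-back) there is a child $\tilde t_{j+1}$ of $\tilde m_j$ with $(\tilde t_{j+1},t_{j+1})\in Z$. She plays the set $U$ given by~(i). When $\forall$ has chosen $s_{j+1}\in U$, the node $\tilde m_{j+1}$ is determined, and (R-ch) supplies $m_{j+1}$.
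\item On a box challenge $s_{j+1}$, she takes $\tilde t_{j+1}$ from~(ii). The node $\tilde m_{j+1}$ holds at $s_{j+1}$, so it is consistent. By (R-forth$^2$) it is related to a grandchild $m_{j+1}$ of $m_j$, whose parent we call $t_{j+1}$. Using (D1), she moves from $\bigvee\Psi$ to $(\nabla\Psi)^{t_{j+1}}$.
\end{itemize}
In both cases the next round starts with $\gamma_{j+1}=\varepsilon_j^{t_{j+1}}$, and $(\tilde m_j,s_j)\leadsto(\tilde t_{j+1},s_{j+1})$. So she loses no finite play.

\emph{Infinite plays.} An infinite play produces an infinite $Z$-path. Consider a trace on its left branch. Witness the $j$-th triple by an $f_{s_j}$-path, and join these paths by the $f$-paths provided by $\leadsto$. The result is an infinite $f$-play with the same regenerations, so the trace is not a $\mu$-trace. Hence the left branch is odd, and by (R-par) so is the right branch.

Let $Y_j$ be the set of variables regenerated in round $j$. The triples $(\gamma_j,\varepsilon_j,Y_j)$ form a trace on the right branch. Since that branch is odd, the thread of the play is a $\nu$-thread. Thus $\exists$ wins, and $s_0\in\den C^{\mathbb M}$.
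\end{proof}

\subsection{Countermodels}

\begin{proposition}\label{prop:countermodel}
If $\forall$ has a winning strategy in $\TG(B,C)$, then $B\not\nent C$.
\end{proposition}

The worlds of the countermodel are plays that follow the strategy. Every infinite path through the model then lies over an odd branch, so the model needs no fairness condition. A child that the strategy never visits contributes an empty neighbourhood.

\begin{proof}
Let $\tau$ be the strategy. Let $S$ be the set of finite $\tau$-plays whose last move is of type (T1). For $s\in S$, let $\tilde m(s)$ be the consistent modal node in the last position of $s$. For a child $\tilde u$ of $\tilde m(s)$, put
\[
U(s,\tilde u):=\{s'\in S\mid s'\text{ extends }s\text{ and }\tilde m(s')\text{ is a child of }\tilde u\}.
\]
If $L^\nabla(\tilde m(s))\neq\emptyset$, let $N(s)$ be the family of all these sets; otherwise leave it undefined. Put $V(l):=\{s\mid l\in\Lit(\tilde m(s))\}$. Since the nodes $\tilde m(s)$ are consistent, $\mathbb M=(S,N,V)$ is a neighbourhood model. Let $s_0$ be the play consisting of the opening move of $\tau$. This move exists because $\tau$ is winning.

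\emph{$B$ holds at $s_0$.} We give $\exists$ a strategy in $\EG(B,\mathbb M)$. Round $j$ starts at $(\gamma_j,s_j)$ with $\gamma_j\in L(\tilde t_j)$, where $\tilde t_j$ is the parent of $\tilde m_j:=\tilde m(s_j)$. She follows a choice function $c_j$ with $\tilde m_j=\tilde t_j[c_j]$ until the play reaches some $\varepsilon_j\in L(\tilde m_j)$. If this is a literal, she wins by the definition of $V$. Otherwise $\varepsilon_j=\nabla\Theta$ and $s_j\in\dom N$.
\begin{itemize}
\item On a diamond challenge $\theta$, she plays $U(s_j,\tilde t_{j+1})$ for $\tilde t_{j+1}:=\tilde m_j[\nabla\Theta,\theta]$. Either this set is empty and she wins, or $\forall$ chooses $s_{j+1}$ in it.
\item On a box challenge $s_{j+1}$, we have $s_{j+1}\in U(s_j,\tilde t_{j+1})$ for some child $\tilde t_{j+1}$ of $\tilde m_j$. Using (D1), she moves from $\bigvee\Theta$ to $(\nabla\Theta)^{\tilde t_{j+1}}$.
\end{itemize}
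In both cases $\tilde t_{j+1}$ is the parent of $\tilde m(s_{j+1})$, and the next round starts with $\gamma_{j+1}=\varepsilon_j^{\tilde t_{j+1}}$.

An infinite play therefore determines a trace, with the same regenerations, on the branch $\tilde t_0\tilde m_0\tilde t_1\tilde m_1\cdots$. Each $s_{j+1}$ properly extends $s_j$, so the $s_j$ have an infinite $\tau$-play as their limit, and that play runs along this branch. Since $\tau$ is winning, the branch is odd. So the trace is not a $\mu$-trace, and $\exists$ wins.

\emph{$C$ fails at $s_0$.} We give $\forall$ a strategy in $\EG(C,\mathbb M)$. At a position $(\varphi,s)$ he keeps a \emph{shadow}, which is a finite $\tau$-play that has $s$ as a prefix and ends at $(\varphi,\tilde m(s))$. The first shadow is $s_0$.

At non-modal formulas he copies the moves of $\exists$ into the shadow, and the moves of $\tau$ out of it. At a free literal $l$ the shadow is won by him, so $l\notin\Lit(\tilde m(s))$ and he wins. At $\nabla\Psi$ he wins at once if $s\notin\dom N$. Otherwise $\tau$ makes a move of type (T4).
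\begin{itemize}
\item If $\tau$ moves to $\langle\psi,\tilde m(s)\rangle$, he makes the diamond challenge $\psi$. If $\exists$ can answer, her answer is $U(s,\tilde u)$ for some child $\tilde u$ of $\tilde m(s)$. He extends the shadow by her move to $(\psi,\tilde u)$, and then by the reply of $\tau$. The extended shadow is itself a world $s'\in U(s,\tilde u)$, and he chooses it.
\item If $\tau$ moves to $(\bigvee\Psi,\tilde u)$, he extends the shadow by this move and by the next move of $\tau$. The extended shadow is a world $s'\in U(s,\tilde u)$, and he makes the box challenge $s'$.
\end{itemize}
All the moves of $\tau$ used here exist because $\tau$ is winning, and in both cases $s'$ is a shadow for the new position. An infinite play has the same thread as the limit of its shadows. That limit is a $\tau$-play, so the thread is a $\mu$-thread and $\forall$ wins.

By Lemma~\ref{lem:adequacy}, $s_0\in\den B^{\mathbb M}\setminus\den C^{\mathbb M}$.
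\end{proof}

\subsection{Merging traces and completion of the proof}

\begin{proposition}\label{prop:merge}
If $\exists$ has a positional winning strategy in $\TG(B,C)$, then $\T_B\Rightarrow\T_C$.
\end{proposition}

\begin{proof}
Let $\sigma$ be the strategy. Since it is positional, its moves at a consistent left modal node $\tilde m$ define a single choice function $\sigma_{\tilde m}$ on $\Cl(C)$. For a right modal node $m$, a child $u$ of $m$ and a left node $\tilde x$, write $(\tilde m,m)\leadsto(\tilde x,u)$ if for every $\varepsilon\in L^\nabla(m)$ there is a $\sigma$-path without regenerations from $(\varepsilon,\tilde m)$ to $(\varepsilon^u,\tilde x)$.

Consider two modal nodes of equal depth, reached from the roots by $\tilde t_0\tilde m_0\cdots\tilde t_k\tilde m_k$ and $t_0m_0\cdots t_km_k$. Call $(\tilde m_k,m_k)$ \emph{guided} if $\tilde m_k$ is consistent and
\begin{description}
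\item[(G1)] $m_j=t_j[\sigma_{\tilde m_j}]$ for all $j\le k$;
\item[(G2)] $(\tilde m_j,m_j)\leadsto(\tilde m_{j+1},t_{j+1})$ for all $j<k$.
\end{description}
The nodes $\tilde m_j$ with $j<k$ are consistent because they have children. Let $Z$ consist of
\begin{itemize}
\item the pair of roots;
\item all guided pairs, and all modal pairs whose left node is inconsistent;
\item all $(\tilde u,u)$ whose parents form a guided pair $(\tilde m,m)$ with $(\tilde m,m)\leadsto(\tilde u,u)$.
\end{itemize}
We first observe:
\begin{equation}\label{eq:reach}
\text{if $(\tilde m,m)$ is guided and $\varepsilon\in L(m)$, then $(\varepsilon,\tilde m)$ lies on a $\sigma$-play.}
\end{equation}
This follows by induction along the two paths. The position $(C,\tilde m_0)$ is reached by an opening move of $\forall$. If all $(\gamma,\tilde m_j)$ with $\gamma\in L(t_j)$ lie on $\sigma$-plays, then by (G1) so do all $(\varepsilon,\tilde m_j)$ with $\varepsilon\in L(m_j)$. Every member of $L(t_{j+1})$ has the form $\varepsilon^{t_{j+1}}$, so (G2) carries the property on to $j+1$.

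\emph{(R-loc).} A modal pair of $Z$ with consistent left node is guided. By~\eqref{eq:reach}, $\exists$ does not lose at $(\varepsilon,\tilde m)$ for any $\varepsilon\in L(m)$. By (T3) and (T4), this is what (R-loc) requires.

\emph{(R-ch).} Let $(\tilde t,t)\in Z$ and let $\tilde m'$ be a child of $\tilde t$. If $\tilde m'$ is inconsistent, any child of $t$ will do. Otherwise $(\tilde m',t[\sigma_{\tilde m'}])$ is guided. For the pair of roots this is immediate. For any other pair, the last instance of (G2) is obtained by extending the paths that witness $(\tilde m,m)\leadsto(\tilde t,t)$ by the move (T1) to $\tilde m'$.

\emph{(R-back).} Let $(\tilde m,m)\in Z$ be live, hence guided. By (R-loc), $L^\nabla(\tilde m)\neq\emptyset$, so the moves of (T4) are available. Let $u=m[\nabla\Psi,\psi]$. By~\eqref{eq:reach}, the position $\langle\psi,\tilde m\rangle$ lies on a $\sigma$-play, so $\sigma$ moves from it to some $(\psi,\tilde u)$. For every other $\nabla\Theta\in L^\nabla(m)$, the player $\forall$ can move from $(\nabla\Theta,\tilde m)$ to $(\bigvee\Theta,\tilde u)$. Thus $(\tilde m,m)\leadsto(\tilde u,u)$, and $(\tilde u,u)\in Z$.

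\emph{(R-forth$^2$).} Let $(\tilde m,m)\in Z$ be live, and let $\tilde m'$ be a consistent grandchild of $\tilde m$. For every $\nabla\Theta\in L^\nabla(m)$, two moves of $\forall$ lead from $(\nabla\Theta,\tilde m)$ to $(\bigvee\Theta,\tilde m')$. Fix one $\nabla\Psi\in L^\nabla(m)$. Since $\exists$ loses at $(\bot,\tilde m')$, \eqref{eq:reach} gives $\Psi\neq\emptyset$. By (D2), $\sigma$ leads from $(\bigvee\Psi,\tilde m')$ through disjunctions to some $(\psi,\tilde m')$ with $\psi\in\Psi$. Put $u:=m[\nabla\Psi,\psi]$. Then $(\tilde m,m)\leadsto(\tilde m',u)$, so $(\tilde m',u[\sigma_{\tilde m'}])$ is guided.

\emph{(R-par).} On an infinite $Z$-path every left modal node has a child, and so is consistent. Hence all the modal pairs are guided, and (G1) and (G2) hold for all $j$. Suppose that $(\gamma_j,\varepsilon_j,Y_j)_{j\ge0}$ is a $\mu$-trace on the right branch. By (G1) there is a $\sigma$-path from $(\gamma_j,\tilde m_j)$ to $(\varepsilon_j,\tilde m_j)$ that regenerates exactly $Y_j$. By (G2) there is a $\sigma$-path without regenerations from $(\varepsilon_j,\tilde m_j)$ to $(\gamma_{j+1},\tilde m_{j+1})$. Since $\gamma_0=C$, these paths, preceded by the opening move to $(C,\tilde m_0)$, form an infinite $\sigma$-play. Its thread is a $\mu$-thread, and its branch is the left branch of the $Z$-path. As $\sigma$ is winning, that branch is even.
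\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
One direction is Proposition~\ref{prop:sound}. Conversely, suppose that $B\nent C$. By Proposition~\ref{prop:countermodel}, $\forall$ has no winning strategy in $\TG(B,C)$. By Lemma~\ref{lem:rabin}, $\exists$ has a positional one, and Proposition~\ref{prop:merge} gives $\T_B\Rightarrow\T_C$.
\end{proof}

\begin{remark}[The constant $\top$]\label{rem:top}
Under Definition~\ref{def:consequence} we have $p\not\Rightarrow\top$. One may prefer to weaken the inclusion in (R-loc) to $\Lit(m)\setminus\{\top\}\subseteq\Lit(\tilde m)$. The resulting relation is entailment over the neighbourhood models with $V(\top)=S$. To see this, let $\exists$ win at every position $(\top,\tilde m)$ in (T3), and put $V(\top):=S$ in Proposition~\ref{prop:countermodel}. In the three propositions only the case of the literal $\top$ changes, and it becomes trivial. The proofs of Theorems~\ref{thm:lifting}--\ref{thm:park} then apply unchanged. Those of Theorems~\ref{thm:complexity} and~\ref{thm:ck} apply with $\top^*:=\top$ and $\lambda(\top):=W$, respectively.
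\end{remark}

\section{Concluding remarks}

On guarded formulas, the tableau consequence of~\cite{Tamura26} is the entailment relation of a compositional semantics. This accounts for its closure under positive contexts, including those that capture variables, and for its closure under Park's rules. We leave two questions open.
\begin{enumerate}
\item \emph{Other formulations.} Our theorems concern canonical tableaux. Does the consequence game of~\cite{EnqvistSeifanVenema18} have an exact semantics of the same kind?
\item \emph{Recognising the contexts that lift.} Condition~(iii) of Theorem~\ref{thm:converse} is decidable for each inserted formula, by Theorem~\ref{thm:complexity}. Is it decidable whether it holds for all of them?
\end{enumerate}

\end{document}
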